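# A Short Proof of Strong Convergence for a Viscosity Forward-Backward Splitting Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the strong convergence theorem of Kitkuan and Kumam for a two-step viscosity forward-backward method. The method finds a zero of $A+B$ in a uniformly convex and uniformly smooth Banach space, where $A$ is $m$-accretive and $B$ is $\alpha$-inverse strongly accretive. The step sizes stay away from $0$ and from the upper bound $2\alpha/c$. Here $c$ is the smoothness constant used in the original proof or, more generally, any constant for which $Id-(2\alpha/c)B$ is nonexpansive. The proof needs no lemma of Maingé or He–Yang type, no closure properties of averaged or strongly nonexpansive mappings, and no auxiliary iteration. It also removes the lower bound on the relaxation parameters.

**MSC:** 47H06; 47H09; 47J25

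**Keywords:** accretive operator; forward-backward splitting; viscosity approximation; sunny nonexpansive retraction

## 1. Introduction

A standard way to restore a blurred and noisy image is to minimize the sum of a smooth data term and a nonsmooth convex penalty [1]. The optimality condition is an instance of the inclusion problem

$$\text{find } x\in E \text{ such that } 0\in Ax+Bx, \tag{1.1}$$

where $E$ is a real Banach space, $A:E\to 2^E$ and $B:E\to E$. We denote its solution set by $\Omega$. The forward-backward method [2, 3] approaches (1.1) by iterating the mappings

$$S_r=J_r^A(Id-rB),\qquad J_r^A=(Id+rA)^{-1},\quad r>0.$$

In 2012, López et al. [4] obtained strong convergence for accretive operators by adding a fixed anchor. Shehu [5] and Shehu and Cai [6] replaced the anchor by a contraction $f$, following Moudafi's viscosity method [7]. In 2022, Kitkuan and Kumam [8] studied the scheme

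$$\begin{cases} y_n=(1-\beta_n)x_n+\beta_nS_{r_n}x_n,\\ x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)S_{r_n}y_n. \end{cases} \tag{1.2}$$

Their main result [8, Theorem 3.1] asserts strong convergence in uniformly convex and uniformly smooth spaces, under conditions that include $\limsup r_n<2\alpha/c$.

The statement of that theorem leaves $c$ unspecified, and it is false for arbitrary $c$ (Example 4.1). The meaning of $c$ is fixed by display (3.4) of [8] and by the paragraph before Theorem 3.3 there. It is a constant in the smoothness inequality

$$\|x+y\|^2\le\|x\|^2+2\langle y,j(x)\rangle+c\|y\|^2,\qquad x,y\in E. \tag{1.3}$$

If $B$ is $\alpha$-inverse strongly accretive, (1.3) gives

$$\|(Id-rB)x-(Id-rB)y\|^2\le\|x-y\|^2-r(2\alpha-cr)\|Bx-By\|^2 .$$

Taking $r=2\alpha/c$, we see that

$$Id-(2\alpha/c)B\ \text{ is nonexpansive.} \tag{1.4}$$

We assume only (1.4). Our theorem therefore contains that of [8], with $c$ understood as in its proof.

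The shortest earlier route that we know goes through the more general work of Aoyama and Toyoda [9, Theorem 3.1 and Corollary 4.9]. One first checks that the composite mappings in (1.2) form a strongly nonexpansive sequence satisfying the NST condition. Their proof then quotes Reich's theorem [10] and an accompanying upper limit estimate. It estimates residuals along the indices supplied by Maingé's lemma [11], and estimates them again along the whole sequence in order to apply Xu's lemma [12]. Finally, it passes from an anchor to a contraction by Suzuki's comparison method [13].

In this paper we replace that chain by a direct argument based on three observations.

1. One use of accretivity gives the inequality (3.4) below, which controls a whole forward-backward step. Only the outer step of (1.2) has to be examined closely.
2. At an index where the distance to the limit shrinks by the factor $1-(1-k)\alpha_n$, with $k$ the contraction coefficient of $f$, there is nothing to prove. Along the other indices the iterates are approximate fixed points. Hence one linear recursion holds at *every* large index.
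3. The required form of Reich's theorem has a short proof that treats the whole approximating path at once, without subsequences or Banach limits.

Several ingredients are borrowed. The first observation is a form of the strong nonexpansiveness of Bruck and Reich [14], combined with the resolvent identity. The idea of examining only indices where the distance fails to decrease is due to Maingé [11], and was developed in [15, 16]. A related use of a single recursion in Hilbert spaces appears in [17]. Lemma 2.1 is a known result [10, 18, 19]. Our proof of it shortens Morales' asymptotic center argument [20], as presented in [21, Section 3], and uses Edelstein's uniqueness of the center [22]. The contribution here is the simplified proof.

## 2. Preliminaries

Throughout, $E$ is a real Banach space that is uniformly convex and uniformly smooth. For $x\in E$, let $j(x)\in E^*$ be the unique functional with $\langle x,j(x)\rangle=\|x\|^2=\|j(x)\|^2$. Besides the contraction principle, the convergence proof uses two textbook facts [23]:

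- $E$ is reflexive, so every continuous, convex, coercive function on $E$ attains its minimum.
- $j$ is norm-to-norm uniformly continuous on bounded sets.

Since $\langle x,j(x+y)\rangle\le\frac12\|x\|^2+\frac12\|x+y\|^2$, we have

$$\|x+y\|^2\le\|x\|^2+2\langle y,j(x+y)\rangle. \tag{2.1}$$

We use uniform convexity in the following form. For all $R,\eta>0$ there is $\delta>0$ such that

$$\|x\|,\|y\|\le R,\quad \|x-y\|\ge\eta\quad\Longrightarrow\quad\|x+y\|\le2\max\{\|x\|,\|y\|\}-\delta. \tag{2.2}$$

This follows from the usual definition on dividing by the maximum, which lies in $[\eta/2,R]$.

An operator $A$ is *accretive* if $\|x-y\|\le\|x-y+t(u-v)\|$ whenever $u\in Ax$, $v\in Ay$ and $t>0$. It is *$m$-accretive* if, in addition, $Id+rA$ is onto for every $r>0$. In that case $J_r^A$ is a nonexpansive mapping defined on all of $E$. A mapping $B$ is *$\alpha$-inverse strongly accretive*, where $\alpha>0$, if $\langle Bx-By,j(x-y)\rangle\ge\alpha\|Bx-By\|^2$ for all $x,y\in E$.

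A retraction $Q$ of $E$ onto a subset $F$ is *sunny* if $Q(Qu+t(u-Qu))=Qu$ for all $u\in E$ and $t\ge0$. By [24, p. 48], $Q$ is sunny and nonexpansive if and only if

$$\langle u-Qu,j(q-Qu)\rangle\le0,\qquad u\in E,\ q\in F. \tag{2.3}$$

We need this characterization only to name the limit.

**Lemma 2.1.** *Let $T:E\to E$ be nonexpansive with $\mathrm{Fix}(T)\ne\emptyset$, and let $f:E\to E$ be a contraction with coefficient $k\in(0,1)$. Then there is $z\in\mathrm{Fix}(T)$ such that*

$$\limsup_{n\to\infty}\langle f(z)-z,j(u_n-z)\rangle\le0 \tag{2.4}$$

*for every bounded sequence $\{u_n\}$ with $u_n-Tu_n\to0$.*

*Proof.* Put $\kappa=1-k$. For $t>0$, let $z_t$ be the fixed point of the contraction $(tf+T)/(1+t)$, so that $z_t-Tz_t=t(f(z_t)-z_t)$. Since $T$ is nonexpansive, $\langle (x-Tx)-(z_t-Tz_t),j(x-z_t)\rangle\ge0$. Hence

$$t\langle f(z_t)-z_t,j(x-z_t)\rangle\le\|x-Tx\|\,\|x-z_t\|,\qquad x\in E. \tag{2.5}$$

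For $q\in\mathrm{Fix}(T)$ this gives $\langle f(z_t)-z_t,j(z_t-q)\rangle\ge0$. As $\|f(z_t)-f(q)\|\le k\|z_t-q\|$, it follows that

$$\kappa\|z_t-q\|^2\le\langle f(q)-q,j(z_t-q)\rangle. \tag{2.6}$$

Thus $\{z_t\}$ is bounded, and $z_t-Tz_t\to0$ as $t\downarrow0$.

The function $\psi(x)=\limsup_{t\downarrow0}\|z_t-x\|$ is continuous, convex and coercive, so it has a minimizer $z$. The minimizer is unique, because (2.2) would give a smaller value at the midpoint of two distinct ones. Since $\|z_t-Tz\|\le\|z_t-Tz_t\|+\|z_t-z\|$, we have $\psi(Tz)\le\psi(z)$. Therefore $Tz=z$.

Let $h=f(z)-z$ and $0<s<1/2$. By (2.1), and by (2.6) with $q=z$,

$$\begin{aligned}\|z_t-z-sh\|^2&\le\|z_t-z\|^2-2s\langle h,j(z_t-z-sh)\rangle\\&\le(1-2\kappa s)\|z_t-z\|^2+2s\,\omega(s),\end{aligned}$$

where $\omega(s)=\sup_{t>0}|\langle h,j(z_t-z)-j(z_t-z-sh)\rangle|$. Taking upper limits as $t\downarrow0$ and using $\psi(z)\le\psi(z+sh)$, we obtain $\kappa\psi(z)^2\le\omega(s)$. Uniform continuity of $j$ gives $\omega(s)\to0$ as $s\downarrow0$. Hence $\psi(z)=0$, that is, $z_t\to z$.

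Finally, apply (2.5) with $x=u_n$ and $t=t_n:=\|u_n-Tu_n\|^{1/2}+1/n$. This gives

$$\langle f(z_{t_n})-z_{t_n},j(u_n-z_{t_n})\rangle\le t_n\|u_n-z_{t_n}\|\to0 .$$

Since $z_{t_n}\to z$ and $j$ is uniformly continuous on bounded sets, the left side differs from $\langle h,j(u_n-z)\rangle$ by a quantity tending to $0$. This proves (2.4). ∎

**Remark 2.2.** Constant sequences in (2.4) give

$$\langle f(z)-z,j(q-z)\rangle\le0,\qquad q\in F:=\mathrm{Fix}(T). \tag{2.7}$$

In particular, the choice $f\equiv u$ yields a point $Qu\in F$ satisfying (2.3). Adding the inequalities for two such points shows that they coincide, so $Qu=u$ for $u\in F$. Thus $Q$ is the unique sunny nonexpansive retraction onto $F$, and (2.7) says that $z=Qf(z)$.

## 3. Algorithm and convergence analysis

**Theorem 3.1.** *Let $E$ be a uniformly convex and uniformly smooth real Banach space. Let $A:E\to2^E$ be $m$-accretive, let $B:E\to E$ be $\alpha$-inverse strongly accretive, and suppose that $\Omega=(A+B)^{-1}(0)\ne\emptyset$. Let $c>0$ satisfy (1.4), as does any constant in (1.3). Let $f:E\to E$ be a contraction with coefficient $k\in(0,1)$. Suppose that $\alpha_n\in(0,1)$, $\beta_n\in[0,1]$ and $r_n>0$ satisfy*

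(i) $\alpha_n\to0$ *and* $\sum_n\alpha_n=\infty$;

(ii) $0<\liminf_n r_n\le\limsup_n r_n<2\alpha/c$.

*Then, for every $x_1\in E$, the sequence generated by*

$$\begin{cases} y_n=(1-\beta_n)x_n+\beta_nJ^A_{r_n}(Id-r_nB)x_n,\\ x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)J^A_{r_n}(Id-r_nB)y_n \end{cases} \tag{3.1}$$

*converges strongly to $z=Q_\Omega f(z)$, where $Q_\Omega$ is the unique sunny nonexpansive retraction of $E$ onto $\Omega$. Equivalently, the limit $z\in\Omega$ satisfies*

$$\langle(Id-f)z,j(z-x)\rangle\le0,\qquad x\in\Omega. \tag{3.2}$$

*Proof.* Put $\rho=2\alpha/c$, $N=Id-\rho B$ and $T=S_\rho=J_\rho^AN$. Both $N$ and $T$ are nonexpansive. The equation $v=S_ry$ means that $y-rBy-v\in rAv$, so in particular $\mathrm{Fix}(T)=\Omega$.

Let $z$ be given by Lemma 2.1, and put $h=f(z)-z$ and $\kappa=1-k$. By Remark 2.2, it suffices to prove that $x_n\to z$. By (ii), after discarding finitely many terms, the numbers $\lambda_n=\rho/r_n-1$ lie in an interval $[a,b]\subset(0,\infty)$.

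**Step 1. Estimates for one forward-backward step.** Let $0<r<\rho$, $\lambda=\rho/r-1$, $y\in E$ and $v=S_ry$. Multiplying $y-rBy-v\in rAv$ by $1+\lambda$ gives

$$Ny+\lambda(y-v)-v\in\rho Av .$$

Thus $v=J_\rho^A\big(Ny+\lambda(y-v)\big)$. Comparing with $Tv=J_\rho^A(Nv)$, we get

$$\|v-Tv\|\le(1+\lambda)\|y-v\|. \tag{3.3}$$

We also have $Nz-z\in\rho Az$. Accretivity of $A$, applied to these two inclusions with $t=\rho/(1+2\lambda)$, yields

$$\begin{aligned}(1+2\lambda)\|v-z\|&\le\|2\lambda(v-z)+\lambda(y-v)+Ny-Nz\|\\&\le\lambda\|(y-z)+(v-z)\|+\|y-z\|.\end{aligned} \tag{3.4}$$

By the triangle inequality, (3.4) implies $\|S_ry-z\|\le\|y-z\|$.

**Step 2. The iterates are bounded.** Write $d_n=\|x_n-z\|$ and $v_n=S_{r_n}y_n$. Step 1 gives

$$\|v_n-z\|\le\|y_n-z\|\le d_n. \tag{3.5}$$

With $w_n=\alpha_n(f(x_n)-f(z))+(1-\alpha_n)(v_n-z)$, we therefore have

$$x_{n+1}-z=w_n+\alpha_nh,\qquad\|w_n\|\le(1-\kappa\alpha_n)d_n. \tag{3.6}$$

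Hence $d_{n+1}\le\max\{d_n,\|h\|/\kappa\}$. So $\{x_n\}$, $\{y_n\}$ and $\{v_n\}$ are bounded, and

$$x_{n+1}-v_n=\alpha_n(f(x_n)-v_n)\to0 .$$

**Step 3. The iterates converge to $z$.** Fix $\varepsilon>0$. We claim that

$$d_{n+1}^2\le(1-\kappa\alpha_n)d_n^2+\kappa\alpha_n\varepsilon\qquad\text{for all large }n. \tag{3.7}$$

The inequality is trivial for $n$ outside the set

$$I=\{n: d_{n+1}>(1-\kappa\alpha_n)d_n\}.$$

We may thus assume that $I$ is infinite, and let $n\to\infty$ within $I$. By (3.5),

$$\begin{aligned}0\le\|y_n-z\|-\|v_n-z\|&\le d_n-d_{n+1}+\|x_{n+1}-v_n\|\\&\le\kappa\alpha_nd_n+\|x_{n+1}-v_n\|\to0 .\end{aligned}$$

On the other hand, let $\eta>0$, and take $\delta$ from (2.2) with $R=1+\sup_n d_n$. Whenever $\|y_n-v_n\|\ge\eta$, (2.2) and (3.4) give

$$\|y_n-z\|-\|v_n-z\|\ge\frac{\lambda_n\delta}{1+2\lambda_n}\ge\frac{a\delta}{1+2b}.$$

Consequently $y_n-v_n\to0$ along $I$. By (3.3),

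$$\|x_{n+1}-Tx_{n+1}\|\le2\|x_{n+1}-v_n\|+(1+b)\|y_n-v_n\|\to0\quad\text{along } I.$$

Lemma 2.1 now shows that $2\langle h,j(x_{n+1}-z)\rangle\le\kappa\varepsilon$ for all large $n\in I$. By (2.1) and (3.6),

$$d_{n+1}^2\le(1-\kappa\alpha_n)d_n^2+2\alpha_n\langle h,j(x_{n+1}-z)\rangle,$$

and (3.7) follows.

Rewrite (3.7) as $d_{n+1}^2-\varepsilon\le(1-\kappa\alpha_n)(d_n^2-\varepsilon)$. For a fixed large $m$, iteration gives

$$d_{n+1}^2-\varepsilon\le(d_m^2-\varepsilon)\prod_{i=m}^n(1-\kappa\alpha_i).$$

The product tends to $0$ by (i), so $\limsup_n d_n^2\le\varepsilon$. Since $\varepsilon$ was arbitrary, $x_n\to z$. ∎

**Remark 3.2.** The point $y_n$ entered the proof only through $\|y_n-z\|\le\|x_n-z\|$. This is why the condition $\liminf\beta_n>0$ of [8] can be dropped. The strict inequality $\liminf r_n<\limsup r_n$ required there is also unnecessary, so constant step sizes are allowed.

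A constant mapping $f$ gives the anchored method.

**Corollary 3.3.** *Under the hypotheses of Theorem 3.1, replace $f(x_n)$ in (3.1) by a fixed $u\in E$. Then $x_n\to Q_\Omega u$.*

In a Hilbert space, (1.3) holds with $c=1$ and (2.3) characterizes the metric projection $P_\Omega$. This gives the next result.

**Corollary 3.4.** *Let $H$ be a real Hilbert space. Let $A$ be maximal monotone and $B$ be $\alpha$-inverse strongly monotone on $H$, with $\Omega\ne\emptyset$. Let $f$ and the parameters be as in Theorem 3.1, with $c=1$. Then the sequence (3.1) converges strongly to $z=P_\Omega f(z)$.*

## 4. Computational examples

Two computations clarify the role of $c$.

**Example 4.1.** The constant $c$ cannot be arbitrary. Take $E=\mathbb R$, $A=0$, $B=Id$, $\alpha=1$, $f=0$ and $c=1/3$. Let $\alpha_n=1/(n+1)$ and $\beta_n=1/2$, and let $r_n$ alternate between $4$ and $5$. All the conditions listed in [8, Theorem 3.1] hold, since $2\alpha/c=6$. However,

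$$x_{n+1}=(1-\alpha_n)(1-r_n)(1-r_n/2)\,x_n .$$

Thus $|x_{n+1}|\ge\frac32|x_n|$, and the sequence diverges whenever $x_1\ne0$.

**Example 4.2.** Condition (1.4) is strictly weaker than (1.3). Consider the operators of [8, Example 4.1], namely $Ax=10x$ and $Bx=4x+e$ with $e=(1,1,1,0,\dots)$, now on $\ell_p$ for any $1<p<\infty$. Here $\alpha=1/4$ and $Id-\frac12B$ is an isometry, so (1.4) holds with $c=1$. For parameters as in Theorem 3.1, we conclude that $x_n\to-e/14$.

When $p<2$, no constant satisfies (1.3). Indeed, taking $x=(1,0,\dots)$ and $y=(0,s,0,\dots)$ would give $(1+s^p)^{2/p}\le1+cs^2$, which fails for small $s>0$.

## 5. Application

### 5.1. Application to convex minimization

**Theorem 5.1.** *Let $H$ be a real Hilbert space. Let $\varphi:H\to\mathbb R$ be convex and differentiable with an $L$-Lipschitz gradient, where $L>0$. Let $g:H\to(-\infty,\infty]$ be proper, convex and lower semicontinuous, and suppose that $\varphi+g$ has a minimizer. Let $f$, $\alpha_n$ and $\beta_n$ be as in Theorem 3.1, and let $r_n>0$ satisfy $0<\liminf r_n\le\limsup r_n<2/L$. Then (3.1), with $A=\partial g$ and $B=\nabla\varphi$, converges strongly to a minimizer of $\varphi+g$.*

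*Proof.* The operator $\partial g$ is maximal monotone, and $\nabla\varphi$ is $(1/L)$-inverse strongly monotone by the Baillon–Haddad theorem. The zeros of their sum are the minimizers of $\varphi+g$. See [25] for these facts. Corollary 3.4 now applies. ∎

### 5.2. Application to image restoration

Let $K\ne0$ be a blurring matrix, $\bar x$ an observed image and $\mu>0$. Take $\varphi(x)=\frac12\|Kx-\bar x\|_2^2$ and $g(x)=\mu\|x\|_1$. Their sum is continuous and coercive on a finite-dimensional space, so it has a minimizer. Theorem 5.1 applies with $L=\|K\|^2$.

## 6. Conclusion

We have proved the convergence theorem of Kitkuan and Kumam from the definitions and textbook facts, with the constant $c$ of their proof or any constant satisfying (1.4). The argument consists of one lemma on approximate fixed points, one estimate for a forward-backward step, and one linear recursion. It requires no lower bound on $\beta_n$.
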